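\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\title{On the Total Variation Flow with Bounded Data: Logarithmic Rates for Piecewise Constant Approximation}
\author{Claude}
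\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing a bounded datum by its averages on a grid of mesh size $h$ changes the Rudin--Osher--Fatemi (ROF) minimizer by $\mathcal{O}(h^{1/2})$ in $L^2$. In dimension one the same is true of the total variation flow. We prove that in dimension $d\ge2$ the flow has no algebraic rate at all. On the unit cube, at any fixed time $0<T<1/2$, its worst-case error over data bounded by one lies between $c\abs{\log h}^{-43}$ and $C\abs{\log h}^{-1/2}$. Changing the discretization does not help: every deterministic method that uses $N$ linear measurements of the datum, even adaptively chosen ones, has worst-case error at least $c(\log N)^{-43}$. For $m$ successive ROF steps with parameter $T/m$, the best constant in the $h^{1/2}$ estimate grows like $\sqrt m$, up to a power of $\log m$. The results hold for the $\ell^p$-anisotropic total variation with $1\le p\le2$, which includes the rectilinear and the isotropic one.
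\end{abstract}

\section{Introduction}\label{sec:intro}
An image can be smoothed with the total variation either by solving the Rudin--Osher--Fatemi (ROF) problem or by running the gradient flow. The two filters agree for one-dimensional signals. This article shows that, from dimension two on, they depend in very different ways on the details of the image below the pixel scale.

\paragraph{ROF model and total variation flow} Let $\Omega=(0,1)^d$, let $1\le p\le2$ with H\"older conjugate $p'$, and for $u\in L^2(\Omega)$ set
\begin{equation}\label{eq:J}
J(u)=\sup\Big\{\int_\Omega u\dv H\,dx \Bigm| H\in C_c^\infty(\Omega,\R^d),\ \abs{H}_{p'}\le1\Big\}.
\end{equation}
This is the rectilinear total variation for $p=1$ and the isotropic one for $p=2$. We write
\[
R_\alpha f=\argmin_{u\in L^2(\Omega)}\ \tfrac12\norm{u-f}_{L^2}^2+\alpha J(u)
\]
for the ROF minimizer, and $S_tf=u(t)$ for the solution of
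\begin{equation}\label{eq:flow}
-u'(t)\in\partial J(u(t)),\qquad u(0)=f. \tag{F}
\end{equation}

\paragraph{Piecewise constant approximation} For $h\in\{\frac12,\frac13,\dots\}$ let $A_h$ be the operator that averages over the cells of the uniform grid of mesh size $h$. If $p=1$, then $R_\alpha$ and $S_t$ preserve piecewise constancy on the grid \cite{LMM,KSSpcr,GGO}. Thus $R_\alpha A_hf$ and $S_tA_hf$ solve the spatially discrete problems. In this setting Kirisits and Setterqvist \cite{KS} obtained algebraic rates for every $f\in L^q(\Omega)$, $q>2$. In particular,
\begin{equation}\label{eq:KS}
\norm{R_\alpha A_hf-R_\alpha f}_{L^2}\le C_\alpha h^{1/2}\quad\text{if }\norm{f}_{L^\infty}\le1.
\end{equation}
No smoothness of $f$ is needed, so $A_hf$ may be far from $f$. They also observed that for $d=1$ their rates apply to the flow, because then $S_t=R_t$.

For $d\ge2$ the two filters differ in general, see \cite{LMM,KSSgraph}, and the known rates for the flow require regular data. Finite element estimates for $f\in L^\infty\cap BV$ are due to Bartels, Nochetto and Salgado \cite{BNS14,BNS15}. Giga, van Gennip and Okamoto \cite[Thm.~15]{GGO} bound the error of the piecewise constant scheme on the torus by the initial error. This gives $h^{1/2}$ for $f\in L^\infty\cap BV$, but no rate for bounded data. Since the flow maps $L^2$ into $BV$ and is a limit of repeated ROF steps, one might expect it to satisfy \eqref{eq:KS} as well.

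\paragraph{Error bounds for the flow} It does not. Let $d\ge2$, $0<T<\frac12$ and $2<q\le\infty$. Corollary~\ref{cor:grid} states that
\begin{equation}\label{eq:main}
\frac{c}{\abs{\log h}^{43}}\le\sup_{\norm{f}_{L^q}\le1}\norm{S_TA_hf-S_Tf}_{L^2}\le\frac{C}{\abs{\log h}^{1/2}}.
\end{equation}
Moreover, there is a single bounded datum whose error is at least $\abs{\log h}^{-44}$ for infinitely many $h$ (Corollary~\ref{cor:single}). The worst-case rate is therefore logarithmic. We do not determine the exact power of the logarithm, and we do not expect $43$ to be optimal.

The lower bound does not depend on the scheme. By Theorem~\ref{thm:info}, for any $N$ linear measurements, adaptive or not, there are two data bounded by one which the measurements do not distinguish and whose flows at time $T$ are at least $c(\log N)^{-43}$ apart in $L^1$. A deterministic method with worst-case accuracy $\eps$ thus needs $\exp(c\,\eps^{-1/43})$ measurements for the flow, whereas $\mathcal{O}(\eps^{-2d})$ suffice for the ROF model. Rough data are known to limit the order of convergence for semilinear parabolic equations \cite{JLTW}. We are not aware of an earlier result that excludes algebraic rates for the total variation flow.

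\paragraph{Iterated ROF steps} The two filters are linked by the $m$-fold iterate $R_{T/m}^m$. Applying \eqref{eq:KS} to the first step and nonexpansiveness to the others bounds its discretization error by $C\sqrt{mh}$. For $d=1$ the factor $\sqrt m$ is superfluous. For $d\ge2$ and $0<T<\frac12$, Corollary~\ref{cor:iter} shows that it is sharp up to a power of $\log m$.

\paragraph{The construction} Under the flow, a small peak of suitable shape on a flat background loses height at constant speed \cite{BCN,Moll}. Until it vanishes, it acts as a source or sink for the dual vector field. Using many such \emph{islands} with prescribed lifetimes, we build an exact solution whose dual field closely follows a given programme. The programme nearly calibrates a pattern of low plateaus that move and merge four at a time. If this pattern is added to the datum, the flow carries it from scale $2^{-K}$ to scale one with little loss of height. The only price is that the plateaus must be lower than the islands by a power of $K$.

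Several ingredients have models elsewhere. Dyadic rearrangements on geometrically shrinking time intervals are familiar from the transport equation \cite{Depauw,Bressan,ACM}. That many small inclusions can produce a bulk term is a theme of homogenization \cite{CM}. The comparison with an approximate solution is an a posteriori estimate in the spirit of \cite{NSV}.

\paragraph{Outline} Section~\ref{sec:flow} recalls properties of the flow, and Section~\ref{sec:upper} contains the upper bounds, which are elementary. Explicit solutions and fields are collected in Section~\ref{sec:explicit}. The moving pattern is defined in Section~\ref{sec:tiles} and the islands that drive it in Section~\ref{sec:transport}. The lower bounds are proved in Section~\ref{sec:lower}.

\section{The total variation flow}\label{sec:flow}
In this section $\Omega$ may be any bounded open hyperrectangle. We denote the $L^2$ inner product by $\langle\cdot,\cdot\rangle$. A field $z\in L^\infty(\Omega,\R^d)$ is \emph{admissible} if $\abs{z}_{p'}\le1$ almost everywhere, $\dv z\in L^2(\Omega)$, and $\int_\Omega z\cdot\nabla\phi\,dx=-\langle\dv z,\phi\rangle$ for all Lipschitz functions $\phi$. We use the standard descriptions
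\begin{equation}\label{eq:subdiff}
\begin{aligned}
\partial J(0)&=\{-\dv z\mid z\text{ admissible}\},\\
\partial J(u)&=\{\xi\in\partial J(0)\mid\langle\xi,u\rangle=J(u)\}.
\end{aligned}
\end{equation}
The set $\partial J(0)$ is closed, convex and symmetric, and its elements satisfy $\langle\xi,u\rangle\le J(u)$ for all $u$. For every $f\in L^2(\Omega)$, problem \eqref{eq:flow} has a unique solution that is continuous for $t\ge0$ and locally absolutely continuous for $t>0$, see \cite{Brezis}.

\begin{proposition}\label{prop:flow}
Let $f\in L^2(\Omega)$ and $0\le t'\le t$.
\begin{enumerate}
\item $S_t$ is order preserving and nonexpansive in $L^1$, $L^2$ and $L^\infty$.
\item $S_{t'}f-S_tf\in(t-t')\,\partial J(0)$, and $\int_0^\infty J(S_\tau f)\,d\tau\le\frac12\norm{f}_{L^2}^2$.
\item $\norm{R_{t/m}^mf-S_tf}_{L^2}^2\le\frac tmJ(f)$ for $t>0$ and $m\ge1$.
\end{enumerate}
\end{proposition}
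\begin{proof}
For nonexpansiveness in $L^2$ see \cite{Brezis}. If $\xi\in\partial J(u)$ and $\tilde\xi\in\partial J(\tilde u)$, the submodularity of $J$ gives
\[
\langle\xi-\tilde\xi,(u-\tilde u)_+\rangle\ge J(u)-J(u\wedge\tilde u)+J(\tilde u)-J(u\vee\tilde u)\ge0,
\]
so $S_t$ preserves order. It also preserves the mean and commutes with the addition of constants. Hence it is nonexpansive in $L^1$ and $L^\infty$ by the Crandall--Tartar lemma \cite{CT}. Item (b) follows by integrating $-u'\in\partial J(0)$ and $\langle-u',u\rangle=J(u)$. Item (c) is the error bound for the implicit Euler scheme in \cite[Thm.~4.0.4]{AGS}, applied to the nonnegative convex functional $J$.
\end{proof}

\begin{lemma}\label{lem:apost}
Let $u(t)=S_tf$, and let $\tilde u$ be a locally absolutely continuous curve in $L^2(\Omega)$ with $\tilde u'=-\tilde\xi+\varrho$, where $\tilde\xi(t)\in\partial J(0)$. Then, for almost every $t$,
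\[
\frac12\frac{d}{dt}\norm{u-\tilde u}_{L^2}^2\le J(\tilde u)-\langle\tilde\xi,\tilde u\rangle+\norm{\varrho}_{L^1}\norm{u-\tilde u}_{L^\infty}.
\]
\end{lemma}
\begin{proof}
With $\xi=-u'$ the left-hand side equals $\langle\tilde\xi-\xi-\varrho,u-\tilde u\rangle$. Now use $\langle\tilde\xi,u\rangle\le J(u)=\langle\xi,u\rangle$ and $\langle\xi,\tilde u\rangle\le J(\tilde u)$.
\end{proof}

\begin{remark}\label{rem:dim}
A function on $(0,1)^2$ keeps its total variation when it is regarded as a function on $(0,1)^d$, $d>2$. An admissible field stays admissible when it is padded with zeros. By \eqref{eq:subdiff}, planar solutions of \eqref{eq:flow} are therefore solutions in every higher dimension.
\end{remark}

\section{Upper bounds}\label{sec:upper}
Let $\norm{f}_*$ be the smallest $\lambda\in[0,\infty]$ such that $\langle f,u\rangle\le\lambda J(u)$ for all $u\in L^2\cap BV$. This is Meyer's norm \cite{Meyer}. The first estimate below is standard and is included for comparison.

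\begin{proposition}\label{prop:weak}
Let $f,g\in L^2(\Omega)$ with $\norm{f-g}_*\le\lambda$, where $0<\lambda<\infty$, and set $M=\norm{f}_{L^2}^2+\norm{g}_{L^2}^2$. Then
\[
\norm{R_\alpha f-R_\alpha g}_{L^2}^2\le\frac{M\lambda}{2\alpha},\qquad
\norm{S_Tf-S_Tg}_{L^2}^2\le\frac{M}{\log(1+2T/\lambda)}.
\]
\end{proposition}
\begin{proof}
By monotonicity of $\partial J$,
\[
\norm{R_\alpha f-R_\alpha g}_{L^2}^2\le\langle f-g,R_\alpha f-R_\alpha g\rangle\le\lambda\big(J(R_\alpha f)+J(R_\alpha g)\big).
\]
Comparing with the competitor $u=0$ gives $\alpha J(R_\alpha f)\le\frac12\norm{f}_{L^2}^2$, and the first estimate follows. For $0<t\le T$, Proposition~\ref{prop:flow} yields $\norm{S_tf-S_tg}_*\le\lambda+2t$ and
\[
\norm{S_Tf-S_Tg}_{L^2}^2\le\norm{S_tf-S_tg}_{L^2}^2\le(\lambda+2t)\big(J(S_tf)+J(S_tg)\big).
\]
Divide by $\lambda+2t$, integrate over $(0,T)$ and use Proposition~\ref{prop:flow}(b).
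\end{proof}

\begin{corollary}\label{cor:upper}
Let $\Omega=(0,1)^d$, $T>0$ and $2<q\le\infty$. There is a $C=C(d,q,T)$ such that, for all $h$ and $m$,
\begin{align}
\norm{R^m_{T/m}A_hf-R^m_{T/m}f}_{L^2}&\le C\sqrt{mh}&&\text{if }\norm{f}_{L^\infty}\le1,\label{eq:upiter}\\
\norm{S_TA_hf-S_Tf}_{L^2}&\le C\abs{\log h}^{-1/2}&&\text{if }\norm{f}_{L^q}\le1.\label{eq:upflow}
\end{align}
\end{corollary}
\begin{proof}
The Poincar\'e inequality on the cells gives $\norm{u-A_hu}_{L^1}\le\sqrt d\,hJ(u)$, see \cite[Sec.~4]{KS}. Since $A_h$ is selfadjoint, $\norm{f-A_hf}_*\le\sqrt d\,h\norm{f}_{L^\infty}$. Now \eqref{eq:upiter} follows from Proposition~\ref{prop:weak} and the nonexpansiveness of $R_{T/m}$ in $L^2$.

For \eqref{eq:upflow} let $g$ be the truncation of $f$ at the levels $\pm h^{-1/2}$. Then $\norm{g-A_hg}_*\le\sqrt{dh}$ and $\norm{f-g}_{L^2}^2\le h^{(q-2)/2}$, with $f=g$ if $q=\infty$. Apply Proposition~\ref{prop:weak} to $g$ and $A_hg$, and use that $S_T$ and $A_h$ are nonexpansive.
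\end{proof}

\section{Explicit solutions and fields}\label{sec:explicit}
From here up to and including Theorem~\ref{thm:pair} we take $d=2$, and $c,C$ denote positive absolute constants. Let $W=\{x\mid\abs{x}_{p'}\le1\}$, and let $\omega\in[\pi,4]$ be its area. We write $B=[-1,1]^2$, $\nabla^\perp=(\partial_2,-\partial_1)$ and $[\lambda]_0^1=\min\{1,\max\{0,\lambda\}\}$.

\begin{definition}
The \emph{island} with centre $x_0$, radius $r>0$, lifetime $\tau>0$ and sign $\kappa=\pm1$ is the function
\[
I(t)=-\frac{2\kappa}{r}(\tau-t)_+\one_{x_0+rW}.
\]
It is \emph{alive} for $t<\tau$.
\end{definition}
On the boundary of $rW$ the outer normal satisfies $x\cdot\nu=r\abs{\nu}_p$. The divergence theorem gives $J(\one_{x_0+rW})=2\omega r$ whenever $x_0+rW$ lies in the domain. Therefore
\begin{equation}\label{eq:island}
\langle-I'(t),I(t)\rangle=J(I(t))=4\omega(\tau-t)_+.
\end{equation}

The next two fields come from stream functions. If $\psi$ is Lipschitz, then $\nabla^\perp\psi$ is divergence free, and its normal trace on a Lipschitz curve is the tangential derivative of $\psi$. We define the fields for $x_2\ge0$ and extend them by reflection. This creates no divergence on those parts of the axis where $\psi$ is locally constant.

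For $x\ne0$ with $x_2\ge0$, let $\vartheta(x)\in[0,\omega]$ be twice the area of the sector of the upper half of $W$ between the rays through $-e_1$ and $x$. In polar coordinates one finds
\begin{equation}\label{eq:theta}
\nabla^\perp\vartheta(x)=-x/\abs{x}_{p'}^2.
\end{equation}
The first lemma leads the flux of an island away through a wide channel.

\begin{lemma}\label{lem:outlet}
Let $H\ge10r$. There is a field $E$ on $\R^2$, vanishing outside $[-H,\infty)\times[-H,H]$, with $\dv E=\frac2r\one_{rW}$ and $\abs{E}_{p'}\le1$, such that $\abs{E}_{p'}\le10r/H$ for $\abs{x}_\infty\ge H/2$.
\end{lemma}
\begin{proof}
Let $\chi(x)=[2-2\max\{-x_1,x_2\}/H]_0^1$. Set $E=x/r$ in $rW$ and $E=-r\nabla^\perp(\chi\vartheta)$ elsewhere. On the axis, $\chi\vartheta$ equals $0$ for $x_1<0$ and $\omega$ for $x_1>0$. For $\abs{x}_\infty\le H/2$ we have $\chi=1$. So \eqref{eq:theta} shows that $E$ is continuous across the boundary of $rW$ and that $\abs{E}_{p'}\le1$ in this square. Outside it, $\abs{E}_{p'}\le2r/H+2\omega r/H\le10r/H$.
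\end{proof}

The second lemma uses two islands to shield $B$ from a saturated ambient field.

\begin{lemma}\label{lem:bypass}
There is a field $Z$ on $\R^2$ with $\abs{Z}_{p'}\le1$, $Z=0$ in $B$, $Z=e_1$ outside $[-7,7]^2$, and $\dv Z=2\cdot\one_{6e_1+W}-2\cdot\one_{-6e_1+W}$.
\end{lemma}
\begin{proof}
Let $\Theta(x)=\vartheta(6-\abs{x_1},x_2)$ and
\[
\psi(x)=\max\big\{x_2,\ \Theta(x),\ \min\{\omega,\ \omega+1-\abs{x}_\infty\}\big\}.
\]
Set $Z=\pm(x\mp6e_1)$ in $\pm6e_1+W$ and $Z=\nabla^\perp\psi$ elsewhere. Almost everywhere $\nabla\psi$ is the gradient of one of the three entries, so $\abs{Z}_{p'}\le1$ by \eqref{eq:theta}. In the upper half of $B$ we have $\psi=\omega$. The third entry is nonpositive for $\abs{x}_\infty\ge5$.

If $y\in\partial W$, the sector defining $\vartheta(y)$ contains the triangle with vertices $0$, $-e_1$, $y$. Thus $\vartheta(y)\ge y_2$, and $\psi=\Theta$ on the boundaries of $\pm6e_1+W$. By \eqref{eq:theta} the normal traces of $Z$ match there.

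If $y_1\le-1$, the sector is contained in the triangle with vertices $0$, $-e_1$, $y/\abs{y_1}$. Thus $\vartheta(y)\le y_2$, and $\psi=x_2$ for $\abs{x_1}\ge7$. The same holds for $x_2\ge4$. Finally, on the axis $\psi$ equals $\omega$ for $\abs{x_1}\le5$ and $0$ for $\abs{x_1}\ge7$.
\end{proof}

It remains to produce the ambient field. Let $\Omega=(0,1)^2$, fix $0<T<\frac12$, and set
\[
\ell=\tfrac12\big(T+\tfrac12\big),\qquad\mu=1-T/\ell>0.
\]

\begin{definition}\label{def:sep}
Let $\Gamma=\{x\in\Omega\mid\abs{x_1-x_*}<\delta\}$ be a strip contained in $\{\ell<x_1<1-\ell\}$, with $0<\delta\le T$. A function $g$ is \emph{separated along} $\Gamma$ if $g=-1$ for $x_1<\ell$, $g=1$ for $x_1>1-\ell$, and there are numbers $-\mu\le a<a'\le\mu$ such that, for $\ell<x_1<1-\ell$,
\[
-\mu\le g\le a\ \text{ left of }\Gamma,\qquad g=a\ \text{ in }\Gamma,\qquad a'\le g\le\mu\ \text{ right of }\Gamma.
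\]
\end{definition}

\begin{lemma}\label{lem:sep}
Let $g$ be separated along $\Gamma$. Then $S_tg=a$ in $\Gamma$ for $t\le T$. For almost every $t<T$ there is an admissible field $z_0$ with $\frac{d}{dt}S_tg=\dv z_0$ and $z_0=e_1$ in $\Gamma$.
\end{lemma}
\begin{proof}
Suppose first that $g$ is also a nondecreasing function of $x_1$ alone. Then
\[
S_tg=g+\tfrac t\ell\big(\one_{\{x_1<\ell\}}-\one_{\{x_1>1-\ell\}}\big),\qquad t\le T.
\]
Indeed, the right-hand side stays nondecreasing, and \eqref{eq:subdiff} is satisfied with the field $\min\{x_1/\ell,1,(1-x_1)/\ell\}e_1$.

In general, the lower and upper bounds for $g$ in Definition~\ref{def:sep} are functions of this type. By comparison, $u=S_tg$ satisfies $u\le a$ left of $\Gamma$, $u=a$ in $\Gamma$ and $u\ge a'$ right of $\Gamma$. Write $\xi=-u'=-\dv z_0$ with $z_0$ admissible. The coarea formula gives
\[
0=J(u)-\langle\xi,u\rangle=\int_\R\big(J(\one_{\{u>\lambda\}})-\langle\xi,\one_{\{u>\lambda\}}\rangle\big)\,d\lambda,
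\]
with a nonnegative integrand. The levels $\lambda\in(a,a')$ show that $\langle\xi,\one_{\{x_1>x_*+\delta\}}\rangle=1$. Since $\xi=0$ in $\Gamma$, we may replace the indicator by the ramp that rises linearly from $0$ to $1$ across $\Gamma$. So $z_{0,1}$ has mean one in $\Gamma$, which forces $z_{0,1}=1$ there. Then $\int z_{0,2}\,\partial_2\phi\,dx=0$ for all Lipschitz $\phi$ that vanish in $\Omega\setminus\Gamma$, and hence $z_{0,2}=0$ in $\Gamma$.
\end{proof}

\section{Moving tiles}\label{sec:tiles}
Let $n\ge4$ be a power of two, let $1\le K<n$ and let $D=(-\frac12,\frac12)^2$. We fix a vector $s\in\{-1,1\}^{4^K}$, indexed by the dyadic subsquares $D_i$ of $D$ with side $2^{-K}$.

Set $\mathbf a=(\frac14,\frac18)$. For $0\le k\le K$, \emph{generation} $k$ consists of two open squares in each dyadic subsquare of side $2^{-k}$. If $o$ is the centre of the subsquare, these are a positive square centred at $o+2^{-k}\mathbf a$ and a negative one centred at $o-2^{-k}\mathbf a$, both of side $2^{-k}/8$. See Figure~\ref{fig:tiles}. Let $\chi_k$ be $1$ on the positive squares, $-1$ on the negative ones and $0$ elsewhere. Each sign occupies the area $1/64$.

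\begin{figure}
\centering
\begin{tikzpicture}[scale=3]
\draw (-.5,-.5) rectangle (.5,.5);
\draw[dotted] (0,-.5)--(0,.5) (-.5,0)--(.5,0);
\foreach \x in {-.25,.25}{\foreach \y in {-.25,.25}{
\fill (\x+.09375,\y+.03125) rectangle ++(.0625,.0625);
\draw (\x-.15625,\y-.09375) rectangle ++(.0625,.0625);}}
\draw[->] (.6,0)--(.9,0);
\draw (1,-.5) rectangle (2,.5);
\fill (1.6875,.0625) rectangle ++(.125,.125);
\draw (1.1875,-.1875) rectangle ++(.125,.125);
\end{tikzpicture}
\caption{Stage $0$ turns generation $1$ (left) into generation $0$ (right). Positive squares are black.}\label{fig:tiles}
\end{figure}

Let $t_k=2^{-k}$ for $0\le k\le K$ and $t_{K+1}=0$. \emph{Stage} $k$ is the time interval $(t_{k+1},t_k)$, so stage $K$ comes first. During stage $k$ we translate signed open squares, called \emph{tiles}, in such a way that they form generation $k$ at time $t_k$.

In stage $K$ each $D_i$ contains two tiles of side $2^{-K}/8$. If $s_i=1$, they rest at their positions in generation $K$. If $s_i=-1$, they start at the interchanged positions, and their centres make half a turn about the centre of $D_i$ at constant speed. Since $\abs{\mathbf a}_2=\sqrt5/8$, the tiles remain disjoint and stay away from $\partial D_i$.

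In stage $k<K$ the tiles are the squares of generation $k+1$. Let $\tau=2^{k+1}t-1\in(0,1)$. The eight tiles in the dyadic square of side $2^{-k}$ with centre $o$ have the centres
\[
o+2^{-k-1}\Big(\big(1-\tfrac78\tau\big)\mathbf e\pm(1+\tau)\mathbf a\Big),\qquad\mathbf e\in\{-\tfrac12,\tfrac12\}^2,
\]
where $\pm$ is the sign of the tile. By convexity they stay in that dyadic square. They are also disjoint. To see this, measure lengths in units of $2^{-k-1}$, so that the tiles have side $\frac18$. Two centres of equal sign have $\ell^\infty$ distance at least $\frac18$. Two centres of opposite sign differ by $(1+\tau)(\frac12,\frac14)$ plus a vector on a coordinate axis or a diagonal, and such a sum also has $\ell^\infty$ norm at least $\frac18$.

Each tile carries a plateau and a vector field. On the reference square define
\begin{align*}
\beta(y)&=\big[n(1-\abs{y}_\infty)-1\big]_0^1,\\
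\zeta^0_1(y)&=-\sgn(y_1)\big[n^4\min\{\abs{y_1}-\abs{y_2},\,1-\abs{y_1}\}\big]_0^1,\qquad\zeta^0_2(y)=\zeta^0_1(y_2,y_1).
\end{align*}
Let the tiles of the current stage have centres $\gamma_\iota(t)$, signs $\kappa_\iota$ and side $2l$. We set
\[
w_\iota(y,t)=\kappa_\iota\,\beta\Big(\frac{y-\gamma_\iota(t)}{l}\Big),\qquad w=\sum_\iota w_\iota,\qquad\zeta(y,t)=\sum_\iota\kappa_\iota\,\zeta^0\Big(\frac{y-\gamma_\iota(t)}{l}\Big).
\]
Values at $t=0$ and $t=1$ are understood as limits.

\begin{lemma}\label{lem:tiles}
The following statements hold in stage $k$.
\begin{enumerate}
\item $\abs{w}\le1$ and $\abs{\zeta}_2\le1$. As functions of $(y,t)$, $w$ and $\zeta$ are Lipschitz with constants $Cn2^k$ and $Cn^42^k$.
\item $\int\abs{\nabla w}_p\,dy\le C2^k$ and $\int(\abs{\nabla w}_p-\zeta\cdot\nabla w)\,dy\le Cn^{-4}2^k$.
\item Near a point where $\zeta_1\ne0$, the function $w$ does not depend on $y_2$. The same holds with the indices interchanged.
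\item The one-sided limits of $w$ at $t_k$ differ from $\chi_k$ on a set of area at most $C/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $8\cdot4^k$ disjoint tiles. Their sides are comparable to $2^{-k}$ and their speeds are at most $C$. The component $\zeta^0_1$ is nonzero only where $\abs{y_2}<\abs{y_1}<1$. This gives (a) and (c). The gradient of $\beta$ is supported in the ring $1-\frac2n\le\abs{y}_\infty\le1-\frac1n$, where it is parallel to an axis and has length $n$. In this ring $\zeta^0=\nabla\beta/n$, except on a set of area at most $8n^{-5}$ along the diagonals. Scaling and summing yield (b). Item (d) holds because $\beta=1$ for $\abs{y}_\infty\le1-\frac2n$.
\end{proof}

\section{Transport across scales}\label{sec:transport}
We now produce a copy $z$ of the field $\zeta$ whose only sources are islands. It comes with a copy $v$ of $\eta w$ and a flux $j$ that moves $v$. Here and below
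\[
\eta=n^{-3},\qquad\eps=n^{-4}.
\]

\begin{proposition}\label{prop:machine}
If $n$ exceeds an absolute constant, there are functions $b,v$ and fields $z,j$ on $\R^2\times[0,1]$, all vanishing outside $B$, with the following properties.
\begin{enumerate}
\item $b$ is a finite sum of islands with disjoint supports and lifetimes at most $1$, and $b'=\dv z$.
\item $\abs{z}_{p'}\le1$, $\abs{z+j}_{p'}\le1$ and $j\cdot\nabla v=0$. The function $\dv j$ is bounded and vanishes on the supports of the islands.
\item $\abs{v}\le\eta$. In stage $k$ the function $v$ is Lipschitz and
\[
\int\big(\abs{\nabla v}_p-z\cdot\nabla v\big)\,dx+\eta\norm{v'-\dv j}_{L^1}\le C2^k\eta^2/n.
\]
\item The jumps of $v$ at $t_1,\dots,t_K$ have $L^1$ norm at most $C\eta/n$, and
\[
\norm{v(0)}_{L^1}\le\norm{v(1)}_{L^1}+\frac{C\eta}n,\qquad\int_{\{x_1>0\}}v(1)\,dx\ge\frac\eta{64}-\frac{C\eta}n.
\]
\item $\norm{b(0)}_{L^\infty}\le2n^{40}$, and the total variations of $b(0)$ and $v(0)$ are at most $C2^Kn^{52}$. Moreover, $b(0)=b^*+\sum_is_ib^i$ and $v(0)=\sum_is_iv^i$, where $b^*,b^i,v^i$ do not depend on $s$ and $\norm{b^i}_{L^1}+\norm{v^i}_{L^1}\le Cn^{40}4^{-K}$.
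\end{enumerate}
\end{proposition}

\begin{proof}
For stage $k$ we use the three lengths
\[
\rho_k=2^{-k}n^{-22},\qquad\sigma_k=2^{-k}n^{-28},\qquad r_k=2^{-k}n^{-40}.
\]

\emph{Step 1: Discretization of $\zeta$.} Divide $D$ into squares of side $\rho_k$, the \emph{cells} of stage $k$, and divide stage $k$ into $n^8$ equal time intervals. On each interval freeze $\zeta$ at the middle time, and let $\bar\zeta$ be the following Raviart--Thomas interpolant of the frozen field. On each cell, $\bar\zeta_1$ is affine in $y_1$, constant in $y_2$ and equal to $\zeta_1$ at the midpoints of the vertical sides. The component $\bar\zeta_2$ is defined symmetrically, and $\bar\zeta=0$ outside $D$. Then $\bar\zeta_i$ is continuous in $y_i$, and $\dv\bar\zeta$ is constant on each cell.

For a cell $P$ of stage $k$, let $Q_P(t)=\int_P\dv\bar\zeta\,dy$ during stage $k$ and $Q_P(t)=0$ at all other times $t>0$. Lemma~\ref{lem:tiles}(a) gives
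\begin{equation}\label{eq:disc}
\abs{\bar\zeta-\zeta}_2\le C\eps,\qquad\abs{Q_P}\le Cn^42^k\rho_k^2=Cr_k.
\end{equation}

\emph{Step 2: Making room for the islands.} For every $k$ and every $a\in\rho_k\mathbb Z\cap[-\frac12,\frac12)$, cut the real line at $a$ and insert an open interval $\Sigma_{k,a}$ of length $\sigma_k$. Intervals inserted at the same point are placed side by side. Let $\Sigma$ be their union and let $X:\R\to\R$ be the map that collapses them again, normalized by $X(0)=0$. Thus $X'=1-\one_\Sigma$ and $X=a$ on $\Sigma_{k,a}$. We have
\begin{equation}\label{eq:Sigma}
\abs{\Sigma}=\sum_{k=0}^K\sigma_k/\rho_k=(K+1)n^{-6}\le n^{-5}.
\end{equation}
Set $\Phi(x)=(X(x_1),X(x_2))$, so that $\Phi^{-1}(\overline D)\subset B$. We call $\Sigma\times\R$ and $\R\times\Sigma$ the vertical and horizontal \emph{streets}. They cover an area of at most $4n^{-5}$ in $B$. Off the streets $\Phi$ is locally a translation, and up to null sets it is a bijection onto $\R^2$.

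To a cell $P$ of stage $k$ with lower left corner $(a_1,a_2)$ we assign the \emph{box} $B_P=\Sigma_{k,a_1}\times\Sigma_{k,a_2}$ and the functions
\[
\lambda_i(x_i)=\big[(X(x_i)-a_i)/\rho_k\big]_0^1,\qquad\lambda_P(x)=\lambda_1'(x_1)\lambda_2'(x_2).
\]
The boxes of all stages are pairwise disjoint. Fields are pulled back by
\[
\Phi^*F(x)=\big(X'(x_2)F_1(\Phi(x)),\ X'(x_1)F_2(\Phi(x))\big).
\]
Such a field vanishes in every box. The chain rule gives
\begin{equation}\label{eq:pull}
\dv\Phi^*\bar\zeta=\sum_PQ_P(t)\lambda_P,
\end{equation}
where the sum runs over the cells of all stages.

\emph{Step 3: The islands.} Let $\theta=1-C_1\eps\in[\frac12,1]$. The absolute constant $C_1$ will be fixed in Step 5, and until then no constant depends on it. Consider a cell $P$ of stage $k$. The step function $\theta Q_P$ can be written as $\sum_\tau\Delta_\tau\one_{\{t<\tau\}}$, with at most $n^8+1$ times $\tau\in(0,t_k]$ and $\abs{\Delta_\tau}\le Cr_k$. For each $\tau$ take two islands with lifetime $\tau$, signs $\pm1$ and radii
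\[
r_\pm=r_k+\frac{\max\{\pm\Delta_\tau,0\}}{2\omega}\in[r_k,Cr_k].
\]
Then, for almost every $t$,
\begin{equation}\label{eq:balance}
\sum_{\text{living islands of }P}2\kappa\omega r=\theta Q_P(t).
\end{equation}
Divide $B_P$ into $4n^8$ horizontal strips of height $2H$, where $H=2^{-k}n^{-36}/8$. Give each island its own strip, and centre it on the midline at distance $H$ from the left side. Since $r/H\le C\eps$, Lemma~\ref{lem:outlet} applies for large $n$. Let $b$ be the sum of the islands of all cells of all stages.

\emph{Step 4: The field $z$.} To an island of $P$ with centre $x_0$ we attach a field $Y$. To the left of the line containing the right side of $B_P$, set $Y=\kappa E(\cdot-x_0)$ with $E$ from Lemma~\ref{lem:outlet}. Its normal trace $\varphi(x_2)$ on this line is supported in the strip of the island, and it satisfies $\abs{\varphi}\le C\eps$ and $\int\varphi=2\kappa\omega r$. To the right of the line, set
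\[
Y_1=\big(1-\lambda_1(x_1)\big)\varphi(x_2),\qquad Y_2=\lambda_1'(x_1)\Big(\int_{-\infty}^{x_2}\varphi-2\kappa\omega r\,\lambda_2(x_2)\Big).
\]
On the line $\lambda_1=0$, so the normal traces match. The field $Y$ vanishes outside $\Phi^{-1}(\overline P)$, and differentiation gives
\begin{equation}\label{eq:divY}
\dv Y=\frac{2\kappa}r\one_{x_0+rW}-2\kappa\omega r\,\lambda_P.
\end{equation}
We define
\[
z=\theta\,\Phi^*\bar\zeta+\sum_{\text{living islands}}Y.
\]
By \eqref{eq:pull}, \eqref{eq:balance} and \eqref{eq:divY} the terms with $\lambda_P$ cancel in $\dv z$. This proves (a).

The field $Y$ vanishes in every box other than $B_P$. Indeed, outside $B_P$ the component $Y_2$ vanishes on the vertical streets. The component $Y_1$ lives in $\R\times\Sigma_{k,a_2}$ and ends before the next box of that street. Within $B_P$ the fields of different islands have disjoint supports. Hence $\abs{z}_{p'}\le1$ in the boxes.

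At almost every point outside the boxes, at most one island has $Y_1\ne0$, and $\abs{Y_1}\le C\eps$. At most one cell of each stage contributes to the second component, and its islands together contribute at most $C\eps\sigma_k/\rho_k$. With \eqref{eq:disc} and \eqref{eq:Sigma} we obtain
\begin{equation}\label{eq:zclose}
\abs{z-\theta\,\Phi^*\zeta}_2\le C\eps\quad\text{outside the boxes.}
\end{equation}

\emph{Step 5: The pair $v,j$.} Let $v_\iota=\eta\,w_\iota\circ\Phi$ and $v=\sum_\iota v_\iota$. Let $\psi_\iota(\cdot,t)$ be the affine function with $\nabla^\perp\psi_\iota=\gamma_\iota'(t)$ that vanishes at $\gamma_\iota(t)$, and set
\[
j=\sum_\iota(\psi_\iota\circ\Phi)\,\nabla^\perp v_\iota.
\]
The tiles are disjoint, so $j\cdot\nabla v=0$. In stage $k$ we have $\abs{\psi_\iota}\le C2^{-k}$ on the tile and $\abs{\nabla v_\iota}_2\le C\eta n2^k$. Thus $\abs{j}_2^2\le C\eta^2n^2=C\eps$.

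The divergence of $j$ is $\sum_\iota\nabla(\psi_\iota\circ\Phi)\cdot\nabla^\perp v_\iota$. It vanishes on the streets, where all these functions are independent of one and the same variable. Off the streets it equals $-\sum_\iota\gamma_\iota'\cdot\nabla v_\iota=v'$. In summary,
\begin{equation}\label{eq:divj}
\dv j=0\ \text{ on the streets},\qquad\dv j=v'\ \text{ off the streets.}
\end{equation}
In each box $v$ is constant, so $j=0$ there. Lemma~\ref{lem:tiles}(c) shows that $j_i=0$ almost everywhere on $\{\zeta_i\circ\Phi\ne0\}$, so $j$ is orthogonal to $\Phi^*\zeta$. By \eqref{eq:zclose}, outside the boxes both $\abs{z}_2$ and $\abs{z+j}_2$ are at most
\[
\sqrt{\theta^2+C\eps}+C\eps\le\theta+2C\eps.
\]
We fix $C_1=2C$, which makes this bound equal to one. Since $\abs{\cdot}_{p'}\le\abs{\cdot}_2$, item (b) follows.

\emph{Step 6: Estimates.} Off the streets, $\abs{z-\zeta\circ\Phi}_2\le C\eps$. By Lemma~\ref{lem:tiles}(b) this region contributes at most $C\eta\eps2^k$ to the integral in (c). By Lemma~\ref{lem:tiles}(a) the streets contribute at most $Cn^{-5}\cdot\eta n2^k=C\eta\eps2^k$. In view of \eqref{eq:divj}, the same bound holds for $\norm{v'-\dv j}_{L^1}$. As $\eps=\eta/n$, we have proved (c).

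The streets contribute at most $4\eta n^{-5}$ to any integral of $\abs{v}$. Therefore (d) follows from Lemma~\ref{lem:tiles}(d), because the tiles always have total area $1/32$, the positive square of generation $0$ lies in $\{y_1>0\}$, and the negative one lies in $\{y_1<0\}$.

An island of stage $k$ has initial height at most $2t_k/r_k=2n^{40}$. By \eqref{eq:island} its total variation is at most $16\cdot2^{-k}$. There are at most $4n^8\rho_k^{-2}=4\cdot4^kn^{52}$ such islands. Together with the Lipschitz bound for $v(0)$ this gives the first part of (e).

Only stage $K$ depends on $s$. For a cell $P\subset D_i$ of that stage, $Q_P$ depends on $s_i$ alone, and we place the islands of $P$ by a fixed rule. The boxes of these cells have total area at most $4^{-K}$. This gives the representation of $b(0)$. Changing $s_i$ reverses the sign of $w(0)$ in $D_i$, so $v(0)=\sum_is_iv^i$, where $\abs{v^i}\le\eta$ and $v^i$ vanishes outside $\Phi^{-1}(D_i)$. An open dyadic interval of length $2^{-K}$ contains at most $2^{-K}/\rho_k$ points of $\rho_k\mathbb Z$, since $\rho_k$ is a power of two. So the preimage of the open square $D_i$ has sides at most $(1+\abs{\Sigma})2^{-K}$. This completes the proof of (e).
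\end{proof}

\section{Lower bounds}\label{sec:lower}
We first insert the construction into a separated datum. Recall that $0<T<\frac12$ is fixed and that the strip $\Gamma$ has centre $x_*$ and half-width $\delta$.

\begin{proposition}\label{prop:family}
Let $g$ be separated along $\Gamma$ and let $K\ge1$. There are an affine map $s\mapsto b_s$ and a linear map $s\mapsto v_s$, from $[-1,1]^{4^K}$ to the functions vanishing outside $\Gamma$, such that
\begin{gather}
\norm{b_s}_{L^\infty}+\norm{v_s}_{L^\infty}\le\delta,\qquad J(b_s)+J(v_s)\le C2^KK^{12},\label{eq:size}\\
\norm{b_s-b_{\bar s}}_{L^1}+\norm{v_s-v_{\bar s}}_{L^1}\le C\delta^34^{-K}\abs{s-\bar s}_1,\label{eq:lip}
\end{gather}
and, for every $s\in\{-1,1\}^{4^K}$,
\begin{equation}\label{eq:gap}
\int_{\{x_1>x_*\}}\big(S_T(g+b_s+v_s)-S_T(g+b_s)\big)\,dx\ge c\,\delta^3K^{-43}.
\end{equation}
\end{proposition}

\begin{proof}
Let $n$ be the smallest power of two with $n\ge C_2K$, where $C_2$ is a large absolute constant. Set $L=\delta/8$ and $\lambda=\delta n^{-40}/3$. The substitution
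\[
u\mapsto\lambda^{-1}u\big((x_*,\tfrac12)+Lx,\ \lambda Lt\big)
\]
turns solutions of \eqref{eq:flow} on $\Omega$ into solutions on a square $U\supset(-8,8)^2$, and it leaves the values of the dual fields unchanged. The strip becomes $\{\abs{x_1}<8\}$, and the final time becomes $\hat T=T/(\lambda L)\ge1$. We work on $U$ until the last paragraph. Let $u_0$ be the rescaled flow of $g$ and let $z_0$ be its field from Lemma~\ref{lem:sep}. Fix $s\in\{-1,1\}^{4^K}$ and take $b,v,z,j$ from Proposition~\ref{prop:machine}.

\emph{An exact solution.} Let $\hat b$ be the sum of $b$ and the two islands with centres $\pm6e_1$, signs $\pm1$, radius $1$ and lifetime $1$. Set
\[
u^-=u_0+\hat b,\qquad z^-=\begin{cases}z_0+(Z-e_1)+z,&t<1,\\z_0,&t>1,\end{cases}
\]
with $Z$ from Lemma~\ref{lem:bypass}. For $t<1$ the field $z^-$ equals $z$ in $B$, $Z$ in $[-7,7]^2\setminus B$ and $z_0$ elsewhere. Thus $z^-$ is admissible, and so is $z^-+j$ for $t<1$. Moreover, $(u^-)'=\dv z^-$.

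In the strip, $u_0$ is constant in space and time. Since $\hat b'$ has mean zero, we get $\langle u_0',\hat b\rangle=\langle\hat b',u_0\rangle=0$. By \eqref{eq:island},
\[
\langle-(u^-)',u^-\rangle=J(u_0)+\sum_{\text{islands}}J(I)\ge J(u^-).
\]
It follows from \eqref{eq:subdiff} that $u^-$ solves \eqref{eq:flow} on $[0,\hat T]$.

\emph{The perturbed solution up to time $1$.} Let $u^+$ be the solution with datum $u^-(0)+v(0)$, and set $e=u^+-u^--v$. Then $e(0)=0$, and $\abs{e}\le2\eta$ by Proposition~\ref{prop:flow}(a). Within each stage we apply Lemma~\ref{lem:apost} with
\[
\tilde u=u^-+v,\qquad\tilde\xi=-\dv(z^-+j),\qquad\varrho=v'-\dv j.
\]
We have $\langle\dv j,u^-\rangle=0$, because $\dv j$ has mean zero and $u^-$ is constant on $\{\dv j\ne0\}$. Together with $\langle-\dv z^-,u^-\rangle=J(u^-)$ and $j\cdot\nabla v=0$ this gives
\[
J(\tilde u)-\langle\tilde\xi,\tilde u\rangle\le\int\big(\abs{\nabla v}_p-z\cdot\nabla v\big)\,dx.
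\]
Stage $k$ lasts at most $2^{-k}$. By Proposition~\ref{prop:machine}(c), $\norm{e}_{L^2}^2$ therefore grows by at most $C\eta^2/n$ during each stage. At a time $t_k$ it grows by at most $4\eta$ times the $L^1$ norm of the jump of $v$, which is again at most $C\eta^2/n$. Hence
\[
\norm{e(1)}_{L^2}\le C\eta\sqrt{K/n}.
\]
Outside $B$ we have $e=u^+-u^-$. Nonexpansiveness in $L^1$ and Proposition~\ref{prop:machine}(d) give
\[
\norm{e(1)}_{L^1(U\setminus B)}\le\norm{v(0)}_{L^1}-\norm{v(1)+e(1)}_{L^1(B)}\le\norm{e(1)}_{L^1(B)}+C\eta/n.
\]
Thus $\norm{e(1)}_{L^1(U)}\le C\eta\sqrt{K/n}$, whatever the size of $U$. If $C_2$ is large enough, Proposition~\ref{prop:machine}(d) now yields
\begin{equation}\label{eq:mass}
\int_{\{x_1>0\}}(u^+-u^-)(t)\,dx\ge\frac\eta{100}
\end{equation}
at $t=1$.

\emph{After time $1$.} Let $\chi=\one_{\{x_1>0\}}$. By Proposition~\ref{prop:flow}(b), $\langle u^+,\chi\rangle$ decreases at a rate of at most $J(\chi)$. For $1<t<\hat T$ we have $z^-=e_1$ in the strip, so $\langle u^-,\chi\rangle$ decreases at exactly this rate. Therefore \eqref{eq:mass} also holds at $t=\hat T$.

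\emph{Scaling back.} Let $b_s$ and $v_s$ be the functions on $\Omega$ that correspond to $\hat b(0)$ and $v(0)$. The formulas in Proposition~\ref{prop:machine}(e) extend them to all $s\in[-1,1]^{4^K}$, and the bounds stated there persist by convexity. Returning to $\Omega$ multiplies values by $\lambda$, total variations by $\lambda L$ and integrals by $\lambda L^2=\delta^3n^{-40}/192$. Since $n\le2C_2K$, we obtain \eqref{eq:size}--\eqref{eq:gap}.
\end{proof}

By \emph{$N$ linear measurements} we mean a map $\Lambda f=(L_1f,\dots,L_Nf)$, where each $L_i$ is a linear functional on $L^\infty(\Omega)$ that may be chosen in dependence on $L_1f,\dots,L_{i-1}f$. Cell averages on fixed or adaptively refined grids are examples, as are Fourier coefficients and the coefficients of finite element projections. Adaptivity is handled below by the usual argument of information-based complexity \cite{TWW}.

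\begin{theorem}\label{thm:pair}
Let $g$ be separated along $\Gamma$, and let $\Lambda$ consist of $N\ge2$ linear measurements. There are $f^+$ and $f^-$, equal to $g$ outside $\Gamma$, such that $\Lambda f^+=\Lambda f^-$,
\[
\norm{f^\pm-g}_{L^\infty}\le\delta,\qquad J(f^\pm-g)\le C\sqrt N(\log N)^{34},
\]
and
\[
\int_{\{x_1>x_*\}}(S_Tf^+-S_Tf^-)\,dx\ge c\,\delta^3(\log N)^{-43}.
\]
\end{theorem}
\begin{proof}
Let $K$ be the smallest positive integer with $4^K\ge C_3NK^{43}$, where $C_3\ge4$ is a large absolute constant. By minimality, $K\le C\log N$ and $2^K\le C\sqrt NK^{22}$. Take $b_s,v_s$ from Proposition~\ref{prop:family}, and let $L_1,\dots,L_N$ be the functionals that $\Lambda$ applies to $g+b_0$.

The $2N$ homogeneous linear equations $L_i(b_s-b_0)=L_iv_s=0$ cut a nonempty polytope out of $[-1,1]^{4^K}$. Let $s$ be a vertex of it, and set $f^-=g+b_s$ and $f^+=f^-+v_s$. By induction on $i$, the same functionals are applied to $f^\pm$ as to $g+b_0$, with the same results. The bounds on $f^\pm-g$ follow from \eqref{eq:size}.

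At most $2N$ coordinates of the vertex $s$ lie in $(-1,1)$. So there is an $\bar s\in\{-1,1\}^{4^K}$ with $\abs{s-\bar s}_1\le2N$. By \eqref{eq:gap} for $\bar s$, \eqref{eq:lip} and nonexpansiveness in $L^1$, the integral in the theorem is at least
\[
c\,\delta^3K^{-43}-C\delta^3N4^{-K}\ge(c-C/C_3)\,\delta^3K^{-43}.
\]
Here $c$ and $C$ do not depend on $C_3$, so the claim follows for $C_3$ large enough.
\end{proof}

In the remaining statements $\Omega=(0,1)^d$, and the constants may depend on $d$, $T$ and $q$.

\begin{theorem}[Arbitrary discretizations]\label{thm:info}
Let $d\ge2$, $1\le p\le2$ and $0<T<\frac12$. For any $N\ge2$ linear measurements $\Lambda$ there are $f^\pm$ with $\norm{f^\pm}_{L^\infty}\le1$, $\Lambda f^+=\Lambda f^-$ and
\[
\norm{S_Tf^+-S_Tf^-}_{L^1}\ge c(\log N)^{-43}.
\]
Consequently, every map $\mathcal M:\R^N\to L^1(\Omega)$ satisfies
\[
\sup_{\norm{f}_{L^\infty}\le1}\norm{\mathcal M(\Lambda f)-S_Tf}_{L^1}\ge\tfrac c2(\log N)^{-43}.
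\]
\end{theorem}
\begin{proof}
By Remark~\ref{rem:dim} we may restrict $\Lambda$ to functions of two variables. Let $\delta=\min\{T,\frac12-\ell\}$ and $x_*=1-\ell-\delta$. The function $g=\one_{\{x_1>1-\ell\}}-\one_{\{x_1<\ell\}}$ is separated along the corresponding strip, with $a=0$ and $a'=\mu$. Apply Theorem~\ref{thm:pair}. The last claim follows from the triangle inequality.
\end{proof}

\begin{corollary}[Convergence rates]\label{cor:grid}
Let $d\ge2$, $1\le p\le2$, $0<T<\frac12$ and $2<q\le\infty$. Then \eqref{eq:main} holds for all $h\in\{\frac12,\frac13,\dots\}$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:upflow}. For the lower bound apply Theorem~\ref{thm:info} to the $h^{-d}$ cell averages.
\end{proof}

The data in Corollary~\ref{cor:grid} depend on $h$. The next result shows that the rates of \cite{KS} fail for the flow even if the constant may depend on the datum.

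\begin{corollary}\label{cor:single}
Let $d\ge2$, $1\le p\le2$ and $0<T<\frac12$. There is an $f$ with $\norm{f}_{L^\infty}\le1$ such that $\norm{S_TA_hf-S_Tf}_{L^1}\ge\abs{\log h}^{-44}$ for infinitely many $h$.
\end{corollary}
\begin{proof}
It suffices to treat $d=2$. Choose $\ell=\ell_0<\ell_1<\cdots$ with $\ell_i\to1-\ell$, and let $a_i=\mu(1-2^{-i})$. Let $f_0$ equal $-1$ for $x_1<\ell$, $a_i$ for $\ell_i<x_1<\ell_{i+1}$, and $1$ for $x_1>1-\ell$. We obtain $f_{i+1}$ by changing $f_i$ by at most $\delta_i$ on the strip $\Gamma_i=\{\ell_{i+1}-2\delta_i<x_1<\ell_{i+1}\}$.

Suppose that $f_i$ and $h_0,\dots,h_{i-1}$ have been constructed. Choose $\delta_i>0$ with
\[
\delta_i\le\min\big\{T,\ \tfrac12(\ell_{i+1}-\ell_i),\ a_{i+1}-a_i\big\},\qquad\delta_i\le\abs{\log h_k}^{-44}\quad\text{for all }k<i.
\]
The earlier changes have kept the values on $\{\ell<x_1<\ell_i\}$ within $[-\mu,a_i]$. So $f_i$ is separated along $\Gamma_i$, with $a=a_i$ and $a'=a_{i+1}$. Apply Theorem~\ref{thm:pair} to the cell averages for a mesh size $h_i<2^{-i}$. Since $A_{h_i}f^+=A_{h_i}f^-$, one of the two data, which we call $f_{i+1}$, satisfies
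\[
\norm{S_TA_{h_i}f_{i+1}-S_Tf_{i+1}}_{L^1}\ge c\,\delta_i^3\abs{\log h_i}^{-43}\ge3\abs{\log h_i}^{-44},
\]
provided that $h_i$ is small enough. The strips are disjoint. Hence the pointwise limit $f$ of the $f_i$ satisfies $\abs{f}\le1$ and $\abs{f-f_{i+1}}\le\abs{\log h_i}^{-44}$. The claim follows, because $S_T$ and $A_{h_i}$ are nonexpansive in $L^1$.
\end{proof}

\begin{corollary}[Iterated ROF steps]\label{cor:iter}
Let $d\ge2$, $1\le p\le2$ and $0<T<\frac12$. Let $M_m$ be the smallest constant such that
\[
\norm{R^m_{T/m}A_hf-R^m_{T/m}f}_{L^2}\le M_mh^{1/2}
\]
for all $h$ and all $f$ with $\norm{f}_{L^\infty}\le1$. Then, for all sufficiently large $m$,
\[
c\sqrt m\,(\log m)^{-103}\le M_m\le C\sqrt m.
\]
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:upiter}. For the lower bound let $h=1/k$, where $k=\lfloor c_0m(\log m)^{-120}\rfloor$ and $c_0>0$ is small. On functions of two variables, $A_h$ amounts to $k^2$ measurements. Theorem~\ref{thm:pair}, with $g$ as in the proof of Theorem~\ref{thm:info}, provides $f^\pm$ bounded by one such that $A_hf^+=A_hf^-$,
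\[
J(f^\pm)\le Ck(\log m)^{34},\qquad\norm{S_Tf^+-S_Tf^-}_{L^2}\ge c(\log m)^{-43}.
\]
By Proposition~\ref{prop:flow}(c), $\norm{R^m_{T/m}f^\pm-S_Tf^\pm}_{L^2}\le C\sqrt{c_0}\,(\log m)^{-43}$. If $c_0$ is small enough, we conclude that
\[
2M_mk^{-1/2}\ge\norm{R^m_{T/m}f^+-R^m_{T/m}f^-}_{L^2}\ge\tfrac c2(\log m)^{-43}.\qedhere
\]
\end{proof}

\begin{remark}
Data bounded by one with $A_hf^+=A_hf^-$ satisfy $\norm{f^+-f^-}_*\le2\sqrt d\,h$. Under the assumptions of Theorem~\ref{thm:info}, the contrast in Proposition~\ref{prop:weak} is therefore unavoidable. On the unit ball of $L^\infty$, the ROF map is H\"older continuous from Meyer's norm to $L^2$, whereas $S_T$ is uniformly continuous but not H\"older continuous with any exponent.
\end{remark}

\end{document}
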